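# Sequential Coordination Games on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents choose between two actions, one at a time, with complete information and with ties broken towards action 1. Each wants others to match her choice, but they may disagree about which action is better. For every such game and every order of moves, we show that the subgame perfect outcome is the winning region of a two-player game played on the set of agents. We also identify exactly which Nash equilibria some order produces, and find the order that maximises adoption.

For network games with linear payoffs, we give a complete classification by a spillover parameter $\lambda$ that leaves best responses unchanged. At $\lambda=0$ (the known $k$-core case) and at $\lambda=1$, the order is irrelevant. For $0<\lambda<1$, computing the outcome is polynomial-time equivalent to solving parity games. For every other rational $\lambda$, it is PSPACE-complete. The coordination case can therefore be solved in quasi-polynomial time, and in polynomial time given recently announced algorithms for parity games.

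*JEL Codes:* C63, C72, D85. *Keywords:* networks, threshold games, coordination, backward induction, parity games.

---

Coordination games on networks usually have many equilibria. A simple way to obtain one prediction is to let agents choose in turn. Langtry, Taylor and Zhang (2024) show that, with linear-quadratic preferences, this prediction has a clean description. Whatever the order of moves, the adopters are the $k$-core of a suitably rescaled network.

Their result requires that an agent who does not adopt is indifferent to what others do. This excludes the standard model of competing conventions, in which someone who keeps the old technology or language is hurt when her neighbours leave it. It also excludes local public goods. In these settings the core cannot be the answer. Even in a two-person battle of the sexes, the outcome depends on who goes first. Backward induction still applies, but it works through a tree with $2^n$ leaves and says little about the role of the network.

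This paper solves the problem for all binary-action *coordination games*: those in which each agent, whichever action she takes, is weakly better off when more people take it too. There are three main results.

First, we replace the tree with a game between an Optimist and a Sceptic, who move a token from agent to agent. An agent adopts exactly when the Optimist wins from her position (Theorem 1). The order of moves enters only through the rule for judging infinite plays.

Second, we characterise the outcomes across all orders (Theorem 2). They form a lattice of Nash equilibria. Its largest and smallest elements can be found with $O(n^3)$ payoff comparisons, which gives an exact test for whether the order matters.

Third, for linear payoffs we determine how hard prediction is (Theorem 3). Apart from two boundary cases, sequential coordination is equivalent to solving *parity games*, a central problem in logic and verification. In one direction, this gives fast algorithms for backward induction on any network. In the other, it shows that any efficient method for the battle of the sexes on a network must solve all parity games. As soon as spillovers leave the coordination range, for example through an arbitrarily small public good component, the problem becomes PSPACE-complete.

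### Related Literature

That sequential moves resolve coordination problems when interests are aligned goes back to Farrell and Saloner (1985); see also Gale (1995). Pan (2024) characterises what a limited number of rounds can achieve, again with common interests. The closest result to ours is Proposition 4 of Langtry, Taylor and Zhang (2024), which builds on the link between cores and maximal equilibria in Gagnon and Goyal (2017). We allow interests to conflict, as Hernández, Muñoz-Herrera and Sánchez (2013) do with simultaneous moves.

Martin, Schoenebeck and Wellman (2014) study forward-looking coordination with private types and solve particular networks. Paes Leme, Syrgkanis and Tardos (2012) prove PSPACE-completeness for sequential congestion and scheduling games.

Several tools come from logic. The correspondence between nested fixed points and parity games is classical (Emerson and Jutla, 1991). Our token game is modelled on the fixpoint games used by Baldan et al. (2019) and Hausmann and Schröder (2021). Escardó and Oliva (2010, 2011) obtain both backward induction and Bekić's lemma on simultaneous fixed points from a single construction. The lists in Theorem 2 resemble divide-and-conquer rankings (Segal, 2003) and stable fixed points (Denecker, Marek and Truszczyński, 2000). We are not aware of earlier work that identifies backward induction in coordination games with alternating fixed points or with parity games.

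## 1 Model

**Agents and the network.** The agents are $N=\{1,\dots,n\}$. A network is a non-negative matrix $G$ with zero diagonal, where $G_{ij}$ is the weight of the link from $i$ to $j$. Write $G_i(S)=\sum_{j\in S}G_{ij}$ and $d_i=G_i(N)$. The network is *undirected* if $G$ is symmetric, and *unweighted* if its entries are 0 or 1.

**Actions, Timing, Preferences.** Agents move once each, in a fixed order. Each either *adopts* (action 1) or *refuses* (action 0). Agent $i$ receives $u_i(x,S)$ when she takes action $x$ and the other adopters are $S\setminus\{i\}$.

**Definition 1.** The game is a *coordination game* if, for every $i$, $u_i(1,S)$ is weakly increasing in $S$ and $u_i(0,S)$ is weakly decreasing in $S$. It is *linear* if, for some real numbers $k_i$ and $\lambda_i$,
$$u_i(x,S)=x\,\big(G_i(S)-k_i\big)-\lambda_i\,G_i(S). \tag{1}$$

**Information and Equilibrium.** Payoffs and the order are common knowledge, and each agent sees all earlier actions. An indifferent agent adopts. Backward induction then gives a unique subgame perfect equilibrium.

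Let $X(h)$ be the final set of adopters when equilibrium play follows history $h$. The *outcome* is $X(\varnothing)$. Write $h1$ and $h0$ for the two extensions of $h$, and define
$$F(A,B)=\{i:\ u_i(1,A)\ge u_i(0,B)\}.$$
If $i$ moves at $h$, then
$$i\text{ adopts}\iff i\in F\big(X(h1),X(h0)\big). \tag{2}$$
In a coordination game, $F$ is increasing in both arguments. In a linear game, $i\in F(A,B)$ if and only if her *score*
$$s_i(A,B)=(1-\lambda_i)\,G_i(A)+\lambda_i\,G_i(B) \tag{3}$$
is at least $k_i$.

### 1.1 Discussion: spillovers & a first observation

With simultaneous moves, (1) is a threshold game with thresholds $k_i$, and $\lambda_i$ has no effect on best responses. Up to normalisation, (1) covers any agent who plays the same $2\times2$ game of strict strategic complements with each neighbour. A linear game is a coordination game when every $\lambda_i\in[0,1]$.

The linear-quadratic model has $\lambda_i=0$. The game in Morris (2000), which pays $1-q$ for a match on action 1 and $q$ for a match on action 0, has $\lambda_i=q$ and $k_i=qd_i$. A public good component corresponds to $\lambda_i<0$.

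In the *battle of the sexes*, an agent earns 2 for each neighbour who matches her on her favourite action, 1 for each match on the other action, and nothing for a mismatch. After normalisation, $(\lambda_i,k_i)$ is $(1/3,\,d_i/3)$ if she favours action 1, and $(2/3,\,2d_i/3)$ otherwise.

**Lemma 1.** *In a coordination game, if $h\le h'$ are histories of equal length, then $X(h)\subseteq X(h')$. The outcome is a Nash equilibrium of the simultaneous move game.*

Strategic complements alone are not enough for this. Take two agents joined by an undirected link of weight one, with a common $\lambda<0$, $k_1=1-\lambda/2$ and $k_2=1/2$. Agent 2 copies agent 1. So agent 1 has score $1-\lambda$ and adopts, although adoption is strictly dominated for her when moves are simultaneous.

## 2 The Transformation

To argue that $i$ adopts, we need two sets: people $A$ who will adopt if she does, and people $B$ who will adopt even if she does not. Either claim can then be questioned.

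**Definition 2 (Challenge game).** A token starts on some agent. When it is on agent $i$, a round is played:

1. The Optimist names sets $A,B$ with $i\in F(A,B)$.
2. The Sceptic moves the token to a member of $A$ (an *A-move*) or to a member of $B$ (a *B-move*).

A player who cannot move loses. In an infinite play, consider the earliest mover among the agents visited infinitely often. The Sceptic wins if the token leaves that agent by a B-move infinitely often. Otherwise the Optimist wins.

The winning rule says which circular arguments are valid. An agent can count on followers whom her own adoption creates. She cannot count on them in the event that she refuses. When a circle contains several agents, the earliest one settles the matter.

For an increasing map on the subsets of $N$, write $\nu$ for its greatest fixed point and $\mu$ for its least.

**Theorem 1.** *Consider a coordination game, with agents labelled in the order they move.*

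*(i) If agent $i$ adopts in the outcome, the Optimist has a winning strategy from $i$. Otherwise the Sceptic has one.*

*(ii) The outcome equals the nested fixed point*
$$\nu A_1.\,\mu B_1.\ \cdots\ \nu A_n.\,\mu B_n.\ \{\,i:\ i\in F(A_i,B_i)\,\}.$$

When every $\lambda_i=0$, the Optimist can always take $B=\varnothing$, so she only needs to avoid getting stuck. She can do so exactly on the largest set $S$ with $G_i(S)\ge k_i$ for all its members. This is the core of Langtry, Taylor and Zhang, and the order plays no part.

Now take a two-person battle of the sexes. At the agent who favours action 1, the Optimist can force an A-move. At the other agent, the Sceptic can force a B-move. The token alternates between them, and the first mover gets her way.

Part (ii) has an algorithmic consequence that does not need linearity. Hausmann and Schröder (2021) show that a nested fixed point of an increasing map on the subsets of an $n$-element set can be computed with a number of evaluations that is quasi-polynomial in $n$ and the nesting depth. So every coordination game can be solved with quasi-polynomially many payoff comparisons.

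## 3 Characterising Equilibria

By Lemma 1, each order selects a Nash equilibrium. We now ask which equilibria can be selected. Given a list of agents, let $P_i$ be the set listed before $i$.

**Definition 3.** A set $S$ is *recruitable* if its members can be listed so that $i\in F(S,P_i)$ for each of them. It is *containable* if its non-members can be listed so that $i\notin F(N\setminus P_i,\,S)$ for each of them.

A member of a recruitable set would rather join all of $S$ than refuse and have only her predecessors adopt. A non-member of a containable set would rather stay outside $S$ than adopt along with everyone who has not already refused.

**Theorem 2.** *In a coordination game, $S$ is the outcome of some order if and only if it is both recruitable and containable.*

*These outcomes form a lattice under inclusion. The largest, $S^+$, is the union of all recruitable sets. The smallest, $S^-$, is the intersection of all containable sets. In particular, the outcome is independent of the order if and only if $S^+=S^-$.*

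When every $\lambda_i=0$, recruitable means that $G_i(S)\ge k_i$ for all members. Containable means that $S$ can be reached by successively deleting agents who fall short of their thresholds. Only the core has both properties. When every $\lambda_i=1$, the two actions swap roles, and the only outcome is the result of contagion from the empty set.

Halfway between, there is a link to another selection criterion. On an undirected network the simultaneous game has potential
$$\Phi(S)=\tfrac12\sum_{i\in S}G_i(S)-\sum_{i\in S}k_i.$$
Its maximisers are the states selected by logit learning (Blume, 1993).

**Corollary 1.** *In a linear game on an undirected network with every $\lambda_i=1/2$, any inclusion-maximal maximiser of $\Phi$ is the outcome of some order. So if the order does not matter, the outcome maximises the potential.*

## 4 Computation with linear preferences

A *parity game* is a finite directed graph in which each vertex has a successor, an owner (Even or Odd) and a non-negative integer priority. The owner of the current vertex picks the next one. Even wins if the highest priority seen infinitely often is even, and Odd wins otherwise. From each vertex exactly one player has a winning strategy (Emerson and Jutla, 1991). *Solving* the game means deciding which.

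Fix a non-empty finite set $\Lambda$ of rationals. The problem $\mathrm{Adopt}(\Lambda)$ takes a linear game with rational data in binary and every $\lambda_i\in\Lambda$, together with an order and an agent. It asks whether that agent adopts in the outcome.

**Theorem 3.**

*(i) If $\Lambda=\{0\}$ or $\Lambda=\{1\}$, the order is irrelevant and $\mathrm{Adopt}(\Lambda)$ is solvable in polynomial time.*

*(ii) For every other $\Lambda\subseteq[0,1]$, $\mathrm{Adopt}(\Lambda)$ is polynomial-time equivalent to solving parity games. The reduction to parity games allows arbitrary rational $\lambda_i\in[0,1]$ as input. The reverse reduction uses only undirected, unweighted networks with degrees at most six.*

*(iii) If $\Lambda\not\subseteq[0,1]$, then $\mathrm{Adopt}(\Lambda)$ is PSPACE-complete. This holds even on undirected networks with two link weights and at most four neighbours per agent.*

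Parity games with $m$ vertices can be solved in time $m^{O(\log m)}$ (Calude et al., 2017). So every linear coordination game can be solved in quasi-polynomial time.

Polynomial-time algorithms for parity games were announced in 2026. See arXiv:2612.09645, and the account of an OpenAI preprint in Section 10 of arXiv:2612.42286. None of our proofs uses these preprints. Granting them, Theorem 3 becomes a dichotomy: backward induction takes polynomial time if $\Lambda\subseteq[0,1]$, and is PSPACE-complete otherwise.

Equation (3) explains the boundary. Outside $[0,1]$, one of its two weights is negative. An agent can then be made to do the opposite of an earlier mover, and this is enough to simulate arbitrary logical formulas.

The equivalence in (ii) does not rely on finely tuned thresholds.

**Corollary 2.** *Deciding whether an agent adopts in the battle of the sexes is polynomial-time equivalent to solving parity games, even on undirected, unweighted networks of bounded degree.*

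On directed networks, it does not rely on a carefully chosen order either.

**Proposition 1.** *Fix a rational $\lambda\in(0,1)$. From a parity game with $m$ vertices, one can construct in polynomial time a linear game on a directed, unweighted network with every $\lambda_i=\lambda$, and an agent $i_v$ for each vertex $v$, with the following property. Under a uniformly random and publicly known order, with probability at least $1-2^{-m}$, the agents $i_v$ who adopt are exactly those for which Even wins from $v$.*

## 5 A Planner's Problem

Suppose a planner wants as much adoption as possible and controls only the timing. She may commit to a *schedule*, which picks the next mover as a function of the history. Fixed orders are a special case.

Consider the following procedure, starting from $S=N$.

1. Begin an empty list. While some unlisted $i\in S$ belongs to $F(S,\text{listed agents})$, append her.
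2. If all of $S$ is listed, stop. Otherwise replace $S$ by the listed agents and return to step 1.

**Proposition 2.** *In a coordination game, the procedure stops at $S^+$ after $O(n^3)$ payoff comparisons. Any order that starts with the final list has outcome $S^+$. No schedule induces an agent outside $S^+$ to adopt. Exchanging the two actions gives the same statements for $S^-$.*

So a single fixed order is optimal for every objective that is increasing in the set of adopters. Threatening to reschedule after a refusal gains nothing. This differs from the private information setting of Martin, Schoenebeck and Wellman (2014), where such threats can be very effective. Finding the best order is also elementary, even though evaluating a given order requires solving a parity game.

## 6 Conclusion

The $k$-core describes sequential play when non-adopters do not care what others do. When both actions carry network benefits, its place is taken by the winning region of a parity game. For linear payoffs, this is as far as an efficient description can go unless P = PSPACE.

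Our analysis uses two actions, complete information and fully observed histories. Two questions seem natural next steps. One is which games with more actions keep this structure. The other is which equilibrium a random order selects on a large random network. Proposition 1 shows that randomising the order alone does not simplify the problem.

## A Proofs

### Proof of Lemma 1

Use downward induction on the length of the histories. The claim is trivial for complete histories. If $h\le h'$, the induction hypothesis gives $X(h1)\subseteq X(h'1)$ and $X(h0)\subseteq X(h'0)$. By (2), the actions $x,x'$ chosen at $h,h'$ satisfy $x\le x'$. Hence $X(h)=X(hx)\subseteq X(h'x')=X(h')$. In particular, at every incomplete history,
$$X(h0)\subseteq X(h)\subseteq X(h1). \tag{A.1}$$

Let $S$ be the outcome, and let $i$ move at $h$ on the equilibrium path. If she adopts, then $i\in F(S,X(h0))\subseteq F(S,S)$. If she refuses, then $i\notin F(X(h1),S)$, so $i\notin F(S,S)$. In both cases she is best responding to $S$. ∎

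### Proof of Theorem 1

**Part (i).** Given sets $(U,L)$, call a move *inside* if it is an A-move into $U$ or a B-move into $L$, and *outside* otherwise. A player *forces* a kind of move if she can ensure that the round ends either with such a move or with her victory. We use only the following property of a round at $i$.

> **(R)** If $i\in F(U,L)$, the Optimist can force an inside move. If $i\notin F(U,L)$, the Sceptic can force an outside move.

For the first statement, the Optimist names $(U,L)$. For the second, any pair she names has $A\not\subseteq U$ or $B\not\subseteq L$, because $F$ is increasing.

For a history $h$, let $\Gamma(h)$ be the challenge game stopped as soon as the token is on an agent who has moved in $h$. The Optimist then wins if that agent adopted, and loses otherwise. We claim that the Optimist wins $\Gamma(h)$ from every agent in $X(h)$, and the Sceptic wins from every other agent. The case $h=\varnothing$ is part (i).

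The claim is trivial for complete histories. Let $i$ move at $h$, and assume the claim for $h1$ and $h0$. Put $U=X(h1)$ and $L=X(h0)$. We use three observations.

- A winning strategy for the Optimist in $\Gamma(h0)$ never lets the token reach $i$. Neither does a winning strategy for the Sceptic in $\Gamma(h1)$. Both therefore also win $\Gamma(h)$.
- Deleting finitely many initial rounds of a play does not change its winner.
- If a play of $\Gamma(h)$ visits $i$ infinitely often, then $i$ is the earliest agent so visited.

*Case 1: $i\in F(U,L)$, so $X(h)=U$.* The Sceptic wins from outside $U$ by the first observation. From $U$, the Optimist follows her strategy for $\Gamma(h1)$ until the token is on $i$. There she forces an inside move. After an A-move into $U$, she starts this plan again. After a B-move into $L$, she switches for good to her strategy for $\Gamma(h0)$.

If $i$ is visited finitely often, she either wins in a round at $i$ or the play ends by following one of her winning strategies. If $i$ is visited infinitely often, every departure from $i$ is an A-move. She wins in all cases.

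*Case 2: $i\notin F(U,L)$, so $X(h)=L$.* The Optimist wins from $L$ by the first observation. From outside $L$, the Sceptic follows his strategy for $\Gamma(h0)$ until the token is on $i$. There he forces an outside move. After a B-move to an agent outside $L$, he starts again. After an A-move to an agent outside $U$, he switches for good to his strategy for $\Gamma(h1)$.

If $i$ is visited finitely often, he wins as in Case 1. Otherwise every departure from $i$ is a B-move, and he wins again.

**Part (ii).** Fix $A_1,B_1,\dots,A_t,B_t$. Let $h$ be the history in which $j\le t$ adopts exactly when $j\in F(A_j,B_j)$. We show by downward induction on $t$ that taking the remaining fixed points gives $X(h)$. This is immediate for $t=n$.

Let $i=t+1$, $U=X(h1)$ and $L=X(h0)$. By (A.1), $L\subsetneq U$. By the induction hypothesis, the expression inside $\nu A_i.\mu B_i$ equals $U$ if $i\in F(A_i,B_i)$, and $L$ otherwise. So its only possible fixed points are $L$ and $U$.

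Its least fixed point in $B_i$ is $L$ if $i\notin F(A_i,L)$, and $U$ otherwise. The greatest fixed point of this function of $A_i$ is $U$ if $i\in F(U,L)$, and $L$ otherwise. By (2), this is $X(h)$. ∎

### Proof of Theorem 2

The arguments below use only rule (2) and the monotonicity of $F$. Refusals obey the same rule, applied to sets of refusers, with the increasing map
$$F^*(A,B)=N\setminus F(N\setminus B,\,N\setminus A).$$
A set $S$ is containable exactly when $N\setminus S$ is recruitable for $F^*$. So each statement about recruitable sets has a *dual* about containable sets.

**Lemma A.1.** *If $S$ is recruitable and its members move in the order of its list, the outcome contains $S$.*

*Proof.* We show by downward induction that $X(h)\supseteq S$ whenever no member of $S$ has refused in $h$. This is clear for complete histories, and follows at once if the mover is outside $S$. If the mover is $i\in S$, then $X(h1)\supseteq S$ by induction, and $X(h0)\supseteq P_i$. Since $i\in F(S,P_i)$, she adopts. ∎

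**Lemma A.2.** *Under any schedule, the outcome is contained in a recruitable set. Under a fixed order, it is itself recruitable.*

*Proof.* Call a history *voluntary* if every adoption in it was the equilibrium action at that point. Refusals are unrestricted. Let $V$ be the union of $X(h)$ over all voluntary $h$. Take a list of members of $V$, each satisfying $i\in F(V,P_i)$, that cannot be extended. Let $Y$ be the listed set. Then $V\cap F(V,Y)\subseteq Y$.

We claim that $X(h)\subseteq Y$ for every voluntary $h$ whose adopters lie in $Y$. This is clear for complete histories. Otherwise, downward induction gives $X(h0)\subseteq Y$, which settles the case where the mover $i$ refuses. If she adopts, then $h1$ is voluntary, so $i\in X(h1)\subseteq V$. Also $i\in F(X(h1),X(h0))\subseteq F(V,Y)$. Hence $i\in Y$, and induction gives $X(h)=X(h1)\subseteq Y$.

Next, the adopters in every voluntary history lie in $Y$. This follows by induction on length: a voluntary adopter at $h$ belongs to $X(h)$, which lies in $Y$ by the claim. So the claim applies to all voluntary histories, and $V=Y$ is recruitable. It contains $X(\varnothing)$.

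Under a fixed order, (A.1) shows that $X$ weakly shrinks along a voluntary history. So $V=X(\varnothing)$. ∎

Lemma A.2 and its dual show that every outcome is recruitable and containable. Conversely, let $S\subseteq T$, with $S$ recruitable and $T$ containable. The lists for $S$ and for $N\setminus T$ are disjoint, so some order respects both. By Lemma A.1 and its dual, that order has
$$S\subseteq X(\varnothing)\subseteq T. \tag{A.2}$$
Taking $S=T$ proves the characterisation.

If $S$ and $S'$ are recruitable, so is $S\cup S'$: list $S$, and then list $S'\setminus S$ in its own order. So $S^+$ is recruitable and contains every outcome. By Lemma A.1, it is an outcome. Dually, containable sets are closed under intersection, and $S^-$ is the smallest outcome.

Finally, let $S,S'$ be outcomes. Let $T$ be the smallest containable set containing $S\cup S'$, which exists because $N$ is containable. By (A.2), some outcome lies between $S\cup S'$ and $T$. It is containable, so it equals $T$. Thus $T$ is the least outcome above $S$ and $S'$. A finite partial order with joins and a least element is a lattice. ∎

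### Proof of Corollary 1

For $B\subseteq A$, symmetry of $G$ and $\lambda_i=1/2$ give
$$\Phi(A)-\Phi(B)=\sum_{i\in A\setminus B}\big(s_i(A,B)-k_i\big).$$
Let $S$ be an inclusion-maximal maximiser, and extend each list in Definition 3 as far as possible.

If the list of members stops at $Y\subsetneq S$, then $s_i(S,Y)<k_i$ on $S\setminus Y$, so $\Phi(S)<\Phi(Y)$. If the list of non-members stops with unlisted set $Z\supsetneq S$, then $s_i(Z,S)\ge k_i$ on $Z\setminus S$, so $\Phi(Z)\ge\Phi(S)$. Both contradict the choice of $S$. So Theorem 2 applies. ∎

### Proof of Theorem 3

Part (i) follows from the discussion after Theorem 2. We prove the rest in four steps.

**Step 1: reduction to parity games.** Suppose every $\lambda_i\in[0,1]$, and label agents in the order they move. We first build, in polynomial time, a circuit of AND and OR gates that decides whether $i\in F(A,B)$. Small circuits of this kind are due to Beimel and Weinreb (2006). We give a construction for completeness.

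After clearing denominators, the test is $\sum_{\ell=1}^p w_\ell z_\ell\ge\tau$. Here the $p=2n$ inputs $z_\ell$ are the statements "$j\in A$" and "$j\in B$", $\tau$ is an integer, and the $w_\ell$ are integers in $[0,2^b)$ with $b$ polynomial in the input length.

Let $\sigma_r=\sum_\ell\lfloor w_\ell/2^r\rfloor z_\ell$. Then $\sigma_b=0$ and $\sigma_r=2\sigma_{r+1}+\gamma_r$, where $\gamma_r$ counts the true inputs whose weight has binary digit $r$ equal to one.

The statements $[\gamma_r\ge c]$ for $0\le c\le p$ need $O(p^2)$ gates. To see this, add inputs one at a time: a count is at least $c$ if it already was, or if it was at least $c-1$ and the new input is true. For any integer $t$,
$$[\sigma_r\ge t]=\bigvee_{c=0}^{p}\Big([\gamma_r\ge c]\wedge\big[\sigma_{r+1}\ge\lceil (t-c)/2\rceil\big]\Big).$$
Start from $[\sigma_0\ge\tau]$. By induction, the values of $t$ needed at level $r$ lie in $[\tau/2^r-p,\ \tau/2^r+1]$. At level $b$ the statements are constants. So the circuit has size $O(bp^2)$.

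Now form a parity game on the gates, inputs and constants of all $n$ circuits.

- Even owns the OR gates and Odd owns the AND gates. Each has priority 0 and edges to its arguments.
- The constants true and false have self-loops, with priorities 0 and 1.
- In $i$'s circuit, the input "$j\in A$" has priority $2(n-i)+2$, and "$j\in B$" has priority $2(n-i)+3$. Each has a single edge, to the output of $j$'s circuit.

Treat a passage through $i$'s circuit as a round at $i$, with Even as the Optimist. The priorities reproduce the winning rule of Definition 2.

Property (R) also holds. Evaluate the circuit at $(U,L)$. If its output is true, Even can keep the token on true vertices. If it is false, Odd can keep it on false vertices. So the proof of Theorem 1(i) applies, and $i$ adopts if and only if Even wins from the output of her circuit.

**Step 2: reduction from parity games.** In a linear game, $s_i(N\setminus U,N\setminus L)=d_i-s_i(U,L)$. So for linear coordination games, (R) gives:

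> **(R′)** The Optimist can force a move inside $(U,L)$ if $s_i(U,L)\ge k_i$. The Sceptic can force one if $s_i(U,L)>d_i-k_i$.

Take a parity game. We may assume that each vertex $v$ has $e_v\in\{1,2\}$ successors, by replacing larger choices with binary trees of priority-0 vertices that have the same owner. Number the vertices $1,\dots,m$ in weakly decreasing order of priority. A play is then decided by the lowest-numbered vertex it visits infinitely often.

Create agents $a_1,\dots,a_m,g_1,\dots,g_m$, who move in that order. All links have weight one.

- Agent $g_v$ links to $a_w$ for each successor $w$ of $v$. Her threshold is $1/2$ if Even owns $v$, and $e_v-1/2$ otherwise. Her parameter is any element of $\Lambda$.
- Agent $a_v$ links only to $g_v$. If $v$ has even priority, she has a parameter $\lambda<1$ and threshold $(1-\lambda)/2$. Otherwise she has a parameter $\lambda>0$ and threshold $1-\lambda/2$.

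In case (ii), $\Lambda$ contains values of both kinds.

Identify Even with the Optimist and Odd with the Sceptic. By (R′) with $U=L$, each player can force the token from $a_v$ to $g_v$, and from $g_v$ to some successor agent $a_w$. The owner of $v$ can choose which one.

If $v$ has even priority, the Optimist can force an A-move from $a_v$, using $(\{g_v\},\varnothing)$. If it has odd priority, the Sceptic can force a B-move, using $(\varnothing,\{g_v\})$.

Let the winner of the parity game from $v$ follow her winning strategy in this way from $a_v$. In an infinite play, the earliest agent visited infinitely often is some $a_w$ whose priority favours that player. She therefore wins the challenge game. By Theorem 1, $a_v$ adopts if and only if Even wins from $v$.

**Step 3: PSPACE-completeness.** Depth-first backward induction uses polynomial space. For hardness, give all agents the same $\lambda\in\Lambda\setminus[0,1]$. We reduce from deciding the truth of a quantified Boolean formula $Q_1z_1\cdots Q_mz_m\,\varphi$, which is PSPACE-complete (Stockmeyer and Meyer, 1973).

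Agents $z_1,\dots,z_m$ move first. They are followed by the gates of a circuit that computes $\varphi$ and $\neg\varphi$, with each gate after its arguments. All links have weight one. If all of an agent's neighbours have moved, her score is the number who adopted. So thresholds $1/2$ and $3/2$ give OR and AND gates with two distinct arguments.

To negate an earlier agent $y$, add an agent $y'$ followed by an agent $y''$. Agent $y'$ links to $y''$, and $y''$ links to $y$ and $y'$.

- If $\lambda<0$, set $k_{y''}=1/2$ and $k_{y'}=1-\lambda/2$. The score of $y'$ is $1$ if $y$ adopted, and $1-\lambda$ otherwise.
- If $\lambda>1$, set $k_{y''}=3/2$ and $k_{y'}=(1-\lambda)/2$. The score of $y'$ is $1-\lambda$ if $y$ adopted, and $0$ otherwise.

In both cases $y'$ adopts exactly when $y$ refused.

Give each $z_t$ a single link and threshold $1/2$. If her neighbour adopts only when she does, her score is $1-\lambda$. If her neighbour adopts only when she refuses, it is $\lambda$. So whenever her choice affects her neighbour, she makes the neighbour adopt if $\lambda<0$, and refuse if $\lambda>1$.

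For $\lambda<0$, link existential agents to the gate $\varphi$ and universal agents to $\neg\varphi$. For $\lambda>1$, do the reverse. By downward induction on $t$, after any choices by $z_1,\dots,z_t$, the gate $\varphi$ adopts exactly when the remaining quantified formula is true. The case $t=0$ completes the reduction.

**Step 4: undirected networks.** The games in Steps 2 and 3 are unweighted, with at most two links out of each agent. We modify them twice. Each time, we insert new agents immediately after an existing agent $i$ and show that they copy her action. When they do, each existing agent's score minus her threshold is unchanged. Downward induction, over histories in which all inserted agents have so far copied, then shows that existing agents behave as before. All new agents have the same parameter $\lambda\in\Lambda$, which in case (iii) is the one from Step 3.

*Bounding inward links.* If $r$ links point to $i$, insert a chain of $r$ agents after her. Each links only to the preceding agent and has threshold $1/2$, so each copies. Redirect the $r$ links to distinct members of the chain. Now every agent $i$ has at most two outward links and $m_i\le2$ inward links.

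*Case (ii).* Replace each link from $j$ to $i$ by three agents $r,r',p$, who move in that order just after $i$. Add the undirected links
$$i\text{–}r,\qquad i\text{–}r',\qquad r\text{–}p,\qquad r'\text{–}p,\qquad p\text{–}j.$$
Give $p$ threshold $3/2$, and give $r$ and $r'$ threshold $3/2-\lambda$.

Agent $j$ contributes between 0 and 1 to the score of $p$. So $p$ copies $r$ and $r'$ whenever they agree.

Suppose $i$ and $r$ adopted. If $r'$ adopts then so does $p$, so the score of $r'$ is at least $2(1-\lambda)+\lambda=2-\lambda$, and she adopts. Suppose $i$ and $r$ refused. If $r'$ refuses then so does $p$, so her score is at most $1-\lambda$, and she refuses.

The same two bounds now apply to $r$, according to whether $i$ adopted or refused. So all three agents copy $i$.

The new neighbours who copy $i$ add exactly $2m_i(1-\lambda_i)$ to her score, and we raise her threshold by this amount. No degree exceeds six.

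*Case (iii).* Let $\rho=|\lambda|+|1-\lambda|$. Replace each link from $j$ to $i$ by one agent $p$, who moves just after $i$. Join $p$ to $i$ with weight $3\rho$ and to $j$ with weight 1, and give her threshold $3\rho/2$. Agent $j$ changes her score by at most $\rho$, so she copies $i$. Raise $i$'s threshold by $3\rho m_i(1-\lambda)$. No agent has more than four neighbours. ∎

### Proof of Corollary 2

Step 1 above gives one direction. For the other, start from the undirected game of Theorem 3(ii) with $\Lambda=\{1/3\}$. Its thresholds are positive and come from a fixed finite set. Agent $i$ belongs to $F(A,B)$ exactly when $2G_i(A)+G_i(B)\ge\kappa_i$, where $\kappa_i=\lceil3k_i\rceil$.

Let every such agent favour action 1. Give her $d_i$ extra neighbours who adopt and $d_i+\kappa_i$ who refuse, where $d_i$ is her original degree. Her condition for adopting becomes
$$2\big(G_i(A)+d_i\big)\ \ge\ \big(d_i-G_i(B)\big)+d_i+\kappa_i,$$
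which is the same as before.

To supply each extra neighbour, use one vertex of a new triangle whose members all favour the required action. The triangles move before the original agents. A member earns at least 4 if her whole triangle takes its favourite action, and at most 3 if she takes the other action. By backward induction within the triangle, all three take their favourite action. Degrees remain bounded. ∎

### Proof of Proposition 1

Prepare and number the parity game as in Step 2 above, which can only increase $m$. Fix $c\le\frac12\min(\lambda,1-\lambda)$ with $1/c$ a positive integer, so that $c\le1/4$. Put
$$\delta=\frac{c}{2m+2},\qquad \alpha_v=2\delta v\le c-2\delta .$$
Choose a multiple $M$ of $4/\delta$, of size $O(m^3)$, such that $6m\,e^{-M\delta^2/2}\le2^{-m}$.

For each vertex $v$, create groups $I_v,J_v,K_v$ of $M$ agents each. Let $i_v$ be any member of $I_v$. Every agent has links, a *controller* and a *quota* $q$, as follows. Even is again identified with the Optimist.

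| Group | Links to all of | Controller | Quota $q$ |
|---|---|---|---|
| $I_v$ | $J_v$ | player favoured by $v$'s priority | $\alpha_vM$ |
| $J_v$ | $K_v$ | player favoured by $v$'s priority | $cM$ |
| $K_v$ | $I_w$, for each successor $w$ | owner of $v$ | $M/2$ |

An agent of degree $d$ has threshold $q-1/2$ if the Optimist controls her, and $d-q+1/2$ otherwise. By (R′), the controller can force a move inside any pair with score at least $q$. The opponent can do so for any pair with score at least $d-q+1$.

Given an order, say that the $r$-th mover within a group has *rank* $r/M$. When $\alpha M$ is an integer between 1 and $M$, a group has $\alpha M$ agents of rank at most $\alpha$, and $(1-\alpha)M+1$ of rank at least $\alpha$. This gives three facts.

1. From $I_v$, the controller can force rank at most $\alpha_v$ in $J_v$. The opponent can force rank at least $\alpha_v$.
2. From $J_v$, the controller can force rank at least $1/2$ in $K_v$ by her own kind of move (A for the Optimist, B for the Sceptic). This is because the score is at least $\min(\lambda,1-\lambda)M/2\ge cM$. The opponent can force rank at least $c$.
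3. From $K_v$, the controller can force rank at least $1/2$ in the successor group of her choice. The opponent can force rank at least $1/4$ in some successor group, because $e_v(3M/4+1)\ge e_vM-M/2+1$.

Call the order *mixed* if an agent moves before another whenever her rank is smaller by more than $\delta$. Generate the random order from independent uniform times in $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), all ranks in a given group are within $\delta/2$ of the corresponding times, except with probability at most $2e^{-M\delta^2/2}$. A union bound over the $3m$ groups shows that the order is mixed with probability at least $1-2^{-m}$.

Fix a mixed order and a vertex $v_0$. Let the winner of the parity game from $v_0$ play the challenge game from $i_{v_0}$ using facts 1–3. She chooses successors according to her winning strategy.

Consider an infinite play, and let $v$ be the lowest-numbered vertex visited infinitely often. Its priority favours her, so some agent in $J_v$ of rank at most $\alpha_v$ is visited infinitely often.

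After the start, every agent visited in an $I$ or $K$ group has rank at least $c\ge\alpha_v+2\delta$. If a group $J_w$ controlled by her opponent is visited infinitely often, then $w>v$, and the agents visited there have rank at least $\alpha_w\ge\alpha_v+2\delta$.

Since the order is mixed, the earliest agent visited infinitely often therefore lies in a group $J_w$ that she controls. Every departure from that agent is her own kind of move, so she wins. Theorem 1 gives the result. ∎

### Proof of Proposition 2

Suppose a recruitable set $T$ is contained in $S$ at the start of a pass, and let $Y$ be the set listed in that pass. If $T\not\subseteq Y$, let $i$ be the first agent in $T$'s own list who is missing from $Y$. Her predecessors $P_i$ in that list lie in $Y$, so $i\in F(T,P_i)\subseteq F(S,Y)$. She would then have been appended, a contradiction. Hence $S^+\subseteq S$ throughout.

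When the procedure stops, its list shows that $S$ is recruitable. So $S=S^+$. There are at most $n+1$ passes, and each uses $O(n^2)$ comparisons.

By Lemma A.1, an order that starts with the final list has an outcome containing $S^+$. By Lemma A.2, the outcome of every schedule is contained in $S^+$. The statements for $S^-$ follow by replacing $F$ with $F^*$. ∎
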